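# Coordinating Dynamical Routes Almost at Free-Flow Speed on Every Lightly Loaded Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Yeung's model of dynamical route coordination, each node of an undirected network holds one vehicle, vehicles may wait or pass head-on, and traffic repeats with period $T$. Suppose that static routes send at most $\rho T$ vehicles through each node, where $\rho$ is below an absolute constant and $T\ge\rho^{-3}$. If departure times may be adjusted, we find in randomized polynomial time a conflict-free timetable in which every travel time exceeds the route length by a fraction $\tilde O(\rho^{1/3})$. If any two routes overlap in a bounded number of stretches, as unique shortest paths do, the fraction is $\tilde O(\rho)$. This second bound is optimal up to logarithmic factors in $1/\rho$. Neither bound depends on the size of the network, its degrees or the lengths of the routes. It follows that, with free departure times, the least feasible period is within a constant factor of the least static congestion. For simultaneous departures from distinct nodes, without periodicity, we also approximate the minimum total travel time within a constant factor on every connected network.

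## I. Introduction

Traffic is usually planned as a static flow, but it is carried by vehicles that must take turns at junctions and that block the road while they wait. Yeung [1] formulated this dynamical problem with one vehicle per node, extending work on static node-disjoint paths [2]. He observed that the conventional cavity method has a cost exponential in the period $T$, and proposed message passing on a space-time network instead. On random regular graphs, his optimized cost per time segment depends on the number of vehicles $M$ and on $T$ essentially through $M/T$. The algorithm has no guarantee of convergence or quality. This leaves a basic question: on an arbitrary network, how much capacity and travel time are lost when a static plan is turned into a timetable?

The closest rigorous work concerns packet routing. Leighton, Maggs and Rao [3] proved that paths of congestion $C$ and length $D$ can be scheduled in $O(C+D)$ steps with constant buffers on the links. Scheideler [4] reduced the buffers to size two, and Rothvoss [5] simplified the proof. There are periodic versions [6] and versions that also choose the paths [7]. These results allow several packets at a node, and they give away a constant factor in speed. Bufferless deflection routing on general networks is possible with a loss polylogarithmic in the size of the instance [8]. With one agent per node, constant-factor guarantees are known on grids [9].

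In this paper we show that, on every undirected network, giving up a fixed fraction of the capacity allows almost free-flow travel with one vehicle per node. At small load $\rho$, and with adjustable departure times, the relative delay of every vehicle is $\tilde O(\rho^{1/3})$ once $T\ge\rho^{-3}$. For routes with bounded overlap it is $\tilde O(\rho)$, and we prove a nearly matching lower bound. Here $\tilde O$ hides powers of $\ln(1/\rho)$. To our knowledge, no earlier result gives a vanishing relative delay in this model uniformly over networks. The main theorem also covers demand that varies in time.

The proof first spreads the traffic by random delays on many scales, following [3] in the conditional-expectation form of [5]. The remaining encounters are then confined to small clusters, in the spirit of Beck's approach to the local lemma [10]. Each cluster resolves its conflicts by exchanges along paths, as in permutation routing [11]. The time it loses is absorbed in a short pause shared by the whole network. The main point is to define the clusters so that they stay separate however that time is lost.

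## II. Problem formulation

The network is a connected undirected graph with $N$ nodes. Vehicle $\nu=1,\dots,M$ has an origin $O_\nu$ and a destination $D_\nu$. On a *trip*, it appears at $O_\nu$ at an integer time, crosses a link or waits at each step, and leaves after reaching $D_\nu$.

A *timetable* gives each vehicle a trip so that no node ever holds two vehicles. Two vehicles may cross a link simultaneously in opposite directions. The link constraint of [1] then holds automatically. The timetable is *$T$-periodic* if it remains free of conflicts when every trip is repeated every $T$ steps. We call these repetitions *copies*.

A move costs $1$ and a wait costs $w_s$, so for $w_s=1$ the cost is the total travel time. The analysis in [1] also forbids crossing a link and crossing back at the next step. Our timetables obey this rule, and our lower bounds do not use it.

A *route* is a simple path $v_\nu(0)=O_\nu,\dots,v_\nu(L_\nu)=D_\nu$. The *congestion* of a system of routes is the largest number of routes through one node. Its *overlap number* is the least $g\ge1$ such that the common nodes of any two routes split into at most $g$ common subpaths. A subpath may be a single node, and the two routes may traverse it in either direction. Unique shortest paths, for any symmetric link lengths, have $g=1$.

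Given intended departure times $t_\nu$ and a margin $\varepsilon$, the *plan* has vehicle $\nu$ pass $v_\nu(k)$ at the time $t_\nu+(1+\varepsilon)k$ modulo $T$. The plan has *load $\rho$ at resolution $B$* if, at every node, every half-open time interval of length $B$ contains at most $\rho B$ planned passages. Put

$$
\ell=\lceil\ln(1/\rho)\rceil,\qquad
\varepsilon_*=\min\{\rho^{1/3}\ell^{8},\ \rho\,g^4\ell^{14}\}. \tag{1}
$$

**Theorem 1.** *There is an absolute constant $\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$ and $\varepsilon_*\le\varepsilon\le1$, and let $B,T$ be integers with $\rho^{-3}\le B\le T$. For every plan with load $\rho$ at resolution $B$, there is a $T$-periodic timetable in which each vehicle $\nu$*

* *departs within $7B$ steps of $t_\nu$, and*
* *travels for at most $(1+2\varepsilon)L_\nu$ steps, of which $O(\varepsilon L_\nu)$ are waits.*

*It can be found in expected time polynomial in the size of the input and $T$.*

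Vehicles may step backwards, or off their routes, while resolving a conflict. A finite nonperiodic plan is covered by taking $T$ large.

All implicit constants below are absolute. We take $\rho_0$ small enough that $\ell$ exceeds any constant required and $\rho^{1/3}\ell^8\le1/\ell$. Sections III and IV prove the theorem.

## III. Analytical solution

### A. Frames and clocks

We are in case (a) if $\varepsilon\ge\rho^{1/3}\ell^8$. Otherwise we are in case (b), and $\varepsilon\ge\rho g^4\ell^{14}$. Define a pause length $p$, a frame length $F=\lceil2p/\varepsilon\rceil$, a displacement $d$ and a length $U$ by

| | $p$ | $d$ | $U$ |
|---|---|---|---|
| (a) | $\lceil\ell^{10}/\varepsilon\rceil$ | $\ell$ | $\lceil9/\varepsilon\rceil$ |
| (b) | $g^2\ell^6$ | $11g\ell$ | $F$ |

In both cases

$$
Fp\rho=O(\ell^{-2}),\qquad 4d+5\le p\le F/2,\qquad 9/\varepsilon\le U\le F. \tag{2}
$$

Routes with $L_\nu<\ell F$ are called *short*. We set them aside until Sec. IV C.

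We will insert $n$ pauses of length $p$ into each period. The time that remains is called *base time*. Its period is $T'=T-np=\kappa T$. Choose $n$ so that

$$
\kappa(1+\varepsilon)=1+\gamma,\qquad 2/U\le\gamma\le3/U .
$$

This is possible because $3/U\le\varepsilon/3$, and increasing $n$ by one lowers the left side by at most $2p/T\le1/U$. We have $\kappa\ge1/(1+\varepsilon)\ge1/2$ and

$$
\frac{T'}{n}=\frac{p(1+\gamma)}{\varepsilon-\gamma}\in\Big[\frac p\varepsilon,\frac{2p}\varepsilon\Big].
$$

The integers $b_m=\lfloor mT'/n\rfloor$ therefore divide base time into *frames* $[b_m,b_{m+1}]$ of length between $p/\varepsilon-1$ and $F$.

Next define scales

$$
W_0=\lceil\ell^2/\rho\rceil,\qquad W_{j+1}=\min\{W_j^2,B\},\qquad \Lambda_j=2^jUW_j,
$$

stopping at the first $h$ with $W_h=B$. Then $\sum_{i\le j}W_i\le3W_j$, and (2) gives

$$
2F\le W_0\le\Lambda_0\le\rho^{-2}. \tag{3}
$$

For each vehicle $\nu$ and level $j$, put independent uniform variables from $\{0,\dots,W_j-1\}$ at the multiples of $\Lambda_j$. Let $f_{\nu,j}$ be their linear interpolation. The *clock* of $\nu$ is

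$$
\theta_\nu(k)=\kappa t_\nu+(1+\gamma)k+\sum_{j=0}^h f_{\nu,j}(k),\qquad 0\le k\le L_\nu, \tag{4}
$$

extended with slope one to all integers $k$. The absolute slopes of the $f_{\nu,j}$ sum to at most $2/U$, so

$$
1\le\theta_\nu(k+1)-\theta_\nu(k)\le1+5/U\le2. \tag{5}
$$

The copies of $\nu$ have the clocks $\theta_\nu+mT'$, $m\in\mathbb Z$. The *base position* of a copy $i$ at integer base time $t$ is

$$
x_i(t)=\max\{k:\theta_i(k)\le t\}.
$$

It increases by $0$ or $1$ at each step, and at least once in every two steps. A position outside $[0,L_i]$ means that the copy is off the network. By (5),

$$
|k-x_i(t)|\le d\quad\Longrightarrow\quad|\theta_i(k)-t|\le2d+2. \tag{6}
$$

### B. Spreading the traffic

We use the following form of the algorithmic local lemma.

**Lemma 1** ([12,13]). *Consider finitely many independent variables and bad events, each event depending on at most $r$ variables. Suppose that, for each variable, the probabilities of the bad events depending on it sum to at most $s$, where $rs\le1/4$. Start from a random sample, and repeatedly resample the variables of any bad event that holds. Then:*

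1. *each variable is resampled at most $4s$ times in expectation;*
2. *any event depending on at most $r$ variables holds at some stage with at most twice its original probability.*

This is the case $x(E)=2\Pr(E)$ of the cited theorems. Indeed, the product of $1-x(E)$ over the bad events that meet $r$ given variables is at least $1-2rs\ge1/2$.

A *visit* to a node $v$ is a pair $(\nu,k)$ with $v_\nu(k)=v$. Its clock value depends on at most two variables of each level. Each variable of level $j$ affects at most $2\Lambda_j$ visits.

**Lemma 2.** *The variables of levels $h,\dots,1$ can be fixed so that, for every node $v$, every real $t$ and every $z\ge1$,*

$$
\sum_{(\nu,k)\text{ visits }v}\Pr\big(\theta_\nu(k)\in[t-z,t+z]+T'\mathbb Z\big)=O(z\rho), \tag{7}
$$

*where the probability is over level $0$.*

*Proof.* When the levels above $j$ have been fixed, define, for integer $t$ modulo $T'$,

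$$
Y_j(v,t)=\sum_{(\nu,k)\text{ visits }v}\Pr\big(\theta_\nu(k)\in[t,t+1)+T'\mathbb Z\big).
$$

In each clock value, some variable of level $j$ has coefficient at least $1/2$. At most two of its values put the clock in a given half-open unit interval. Since $W_j\le2T'$, at most three translates of that interval can be reached. Each term of $Y_j$ is therefore at most $6/W_j$.

The random part of (4) lies in $[0,3B]$. Only visits planned in one interval of length $7B$ can contribute to $Y_h(v,t)$, so $Y_h\le y:=42\rho$. We show by downward induction that we can keep $Y_j\le(1+2^{-j})y$.

As a function of the variables of level $j+1$, the quantity $Y_j(v,t)$ is a sum of independent terms in $[0,6/W_j]$. Its mean is $Y_{j+1}(v,t)$. The Chernoff bound with relative deviation $2^{-j-2}$ gives

$$
\Pr\big(Y_j(v,t)>(1+2^{-j})y\big)\le\exp(-4^{-j}\rho W_j/7)\le W_j^{-20}.
$$

For $j=0$ the last inequality uses $\rho W_0\ge\ell^2$. For $j\ge1$ it uses $\rho W_j\ge W_j^{1/2}$ and $4^j\le(\ln W_j)^2$.

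The unfixed part of each clock lies in $[0,3W_{j+1}]$. A visit that can contribute to $Y_j(v,t)$ therefore puts all its probability within $4W_{j+1}$ of $t$. By the inductive bound there are at most $18yW_{j+1}\le W_{j+1}$ such visits. So each bad event depends on at most $2W_j^2$ variables.

Conversely, a variable affects at most $2\Lambda_{j+1}\cdot4W_{j+1}\le8W_j^6$ pairs $(v,t)$. Lemma 1 applies with $s=W_j^{-10}$, which completes the induction. Summing $Y_0\le2y$ over unit intervals gives (7). ∎

### C. Small clusters

Fix a frame. The *range* of a copy $i$ consists of the positions in $[0,L_i]$ that are within $d$ of $x_i(t)$ for some $t$ in the frame. Its diameter is at most $2F$.

Two copies are *neighbors* if some node belongs to both ranges and their clock values at that node differ by at most $2p$. The connected components of this relation are the *clusters* of the frame.

Two visits to the same node, by different vehicles, are *$z$-close* if their clock values differ by at most $z$ modulo $T'$. A *block* of a route is a set of positions $[m\Lambda_0,(m+1)\Lambda_0)$. Put $\lambda=\ell^2\Lambda_0\rho$.

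**Lemma 3.** *The variables of level $0$ can be fixed so that every cluster has at most $\ell$ members. In case (a), we can also ensure that any two blocks have fewer than $\lambda$ pairs of $2$-close visits between them.*

*Proof.* A *witness* is a tree with $\ell$ edges and the following data.

* Each edge carries two visits to a common node, one assigned to each of its ends.
* The visits at any one vertex belong to one vehicle and lie within $2F$ positions of each other.
* The visits at different vertices depend on disjoint sets of level-$0$ variables.

Its bad event is that all $\ell$ pairs are $2p$-close. By (3), this event depends on at most $3(\ell+1)$ variables.

A cluster with more than $\ell$ members contains a tree of neighbors with $\ell$ edges. This tree gives a witness whose bad event holds. Only the third condition needs checking, and only for two copies of the same vehicle. By (5) and (6), their ranges are at least $(T'-2F)/2$ positions apart. This exceeds $2\Lambda_0$, because $T'\ge\rho^{-3}/2$. They therefore use disjoint variables.

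Now fix a variable, and sum the probabilities of the witnesses that depend on it. Root each witness at a visit affected by that variable. There are at most $2\Lambda_0$ choices of this visit and at most $4^\ell$ shapes of rooted plane tree.

Add the edges in order away from the root. For each edge, the visit at the parent has at most $4F+1$ possible positions. The visit at the child uses variables independent of all the visits chosen so far. By (7), the conditional probabilities that the pair is $2p$-close sum to $O(p\rho)$ over all admissible child visits. The total is at most

$$
2\Lambda_0\,\big(O(Fp\rho)\big)^{\ell}\le2e^{2\ell}\big(O(\ell^{-2})\big)^\ell\le\ell^{-2}.
$$

In case (a), add a bad event for each pair of blocks, namely that they have at least $\lambda$ pairs of $2$-close visits. It depends on four variables. By (7), a given block takes part in $O(\Lambda_0\rho)$ pairs of $2$-close visits in expectation. Markov's inequality bounds the sum of the probabilities of its bad events by $O(\Lambda_0\rho/\lambda)=O(\ell^{-2})$. Each variable affects at most two blocks.

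Lemma 1 now applies with $r=3(\ell+1)$ and $s=O(\ell^{-2})$. ∎

The members of a cluster may still collide very often, for example when they follow one road at the same base time. The next lemma limits the number of instants that need repair.

**Lemma 4.** *In each cluster there are integers $0\le\sigma_i<d$ such that the positions $x_i(t)-\sigma_i$ put two members on the same node at no more than $q$ instants of the frame. Here $q=O(\ell^6/\varepsilon)$ in case (a) and $q=g\ell^2$ in case (b). For a cluster with one member, $\sigma_i=0$.*

*Proof.* Copies of one vehicle are too far apart to collide.

In case (a), take all $\sigma_i=0$. During the frame, each copy stays within two blocks. A collision requires a pair of $2$-close visits, and one such pair accounts for at most two instants. Two members thus collide at most $8\lambda$ times. Hence $q\le4\lambda\ell^2=O(\ell^6/\varepsilon)$.

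In case (b), consider members $i$ and $j$. The pairs $(k,k')$ with $v_i(k)=v_j(k')$ lie on at most $g$ lines, each of the form $k-k'=c$ or $k+k'=c$.

The frame has length at most $U$, so by (5) each base position fails to advance at most five times. Therefore $x_i(t)-x_j(t)$ takes at most $11$ values. To avoid a line $k-k'=c$ throughout the frame, it suffices to exclude $11$ values of $\sigma_i-\sigma_j$. Choose the $\sigma_i$ in turn, each as small as possible. Fewer than $11g\ell=d$ values are excluded for each member.

Finally, $x_i(t)+x_j(t)$ takes each value at most twice. Each line $k+k'=c$ therefore causes at most two collisions, and $q\le2g\binom\ell2$. ∎

## IV. Optimization algorithm

### A. Resolving a cluster

A *placement* of a cluster at base time $t$ gives each member $i$ an integer position within $d$ of $x_i(t)$, such that the members on the network occupy distinct nodes. Placements can be chosen greedily, since $d\ge\ell$ and each earlier member excludes at most one position.

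**Lemma 5.** *A cluster can pass from any placement at time $t$ to any placement at time $t+1$ in $O(\ell^2d)$ steps without conflict. It uses only nodes $v_i(k)$ where $i$ is a member and $k$ is within $d$ of $x_i(t)$ or $x_i(t+1)$. A member enters or leaves the network only at an end of its own route that is among these positions.*

*Proof.* The permitted nodes of each member form a path with at most $2d+2$ nodes. Let $X$ be the union of these paths, so $|X|=O(\ell d)$.

A *swap* interchanges the contents of two adjacent nodes, which may be vacant. It is a legal step. The contents of any two nodes in one component of $X$ can be *exchanged* by at most $2|X|$ swaps: carry the first along a path to the second, and then carry the second back. Everything else is restored.

Proceed in three stages.

1. For each member that must leave the network, exchange its node with the relevant end of its route, remove the member, and repeat the exchange.
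2. For each member that stays, exchange its current node with its new node. These lie in one component, since exchanges never move anything between components. Members already placed keep their nodes.
3. For each member that must enter, its new node is now vacant. Exchange that node with the relevant end of its route, insert the member, and repeat the exchange.

This takes $O(\ell)$ exchanges. Put an idle step before and after every swap, so that no vehicle reverses at consecutive steps. ∎

### B. Assembling the timetable

For a cluster in frame $m$, choose a placement at each time $b_m<t\le b_{m+1}$. Use the positions $x_i(t)-\sigma_i$ of Lemma 4 whenever they are free of collisions, and any placement otherwise.

At time $b_m$, use the final placements of the preceding frame. These are jointly free of collisions. Indeed, by (6), two copies on the same node would be neighbors in that frame, and hence in the same cluster. Make these choices for one period and repeat them.

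Call a transition *regular* if both of its placements are of the form $x_i(t)-\sigma_i$. A regular transition takes one step, in which every member advances or waits. There are at most $2q+1$ other transitions, and we perform them by Lemma 5. Together they take

$$
(2q+1)\,O(\ell^2d)=
\begin{cases}O(\ell^9/\varepsilon)&\text{in case (a)},\\ O(g^2\ell^5)&\text{in case (b)}\end{cases}
$$

steps, which is at most $p$. We allot $b_{m+1}-b_m+p$ real steps to the frame, starting at real time $b_m+mp$. All its clusters run in parallel, and each waits once it has finished.

**There are no conflicts.** After $u$ real steps of the frame, a cluster has reached a base time $t$ with $b_m+u-p\le t\le b_m+u$. It may be in transition to $t+1$. By Lemma 5 and (6), each node that it occupies is $v_i(k)$ for some member $i$ and some $k$ in the range of $i$, where

$$
b_m+u-p-2d-2\le\theta_i(k)\le b_m+u+2d+3. \tag{8}
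$$

Suppose that two clusters occupied the same node at that moment. The two corresponding clock values would differ by at most $p+4d+5\le2p$. Those members would be neighbors, which is a contradiction.

**Each copy makes a trip.** A copy is on the network throughout the period in which $d\le x_i\le L_i-d$. Keep the maximal interval of presence containing this period, and discard any other appearances. This interval begins at the origin and ends at the destination. If the copy touches its destination earlier, end its trip there. Removing appearances cannot create a conflict.

**The trip is fast.** The real time $b_m+mp+u$ differs from $(b_m+u)/\kappa$ by $O(p)$. By (8), vehicle $\nu$ departs at time $\theta_\nu(0)/\kappa+O(p)$, which is within $7B$ of $t_\nu$. It arrives by time $\theta_\nu(L_\nu)/\kappa+O(p)$. By (4), its travel time is at most

$$
(1+\varepsilon)L_\nu+4L_\nu/U+O(p)\le(1+2\varepsilon)L_\nu,
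$$

since $U\ge9/\varepsilon$ and $p\le\varepsilon L_\nu/\ell$.

The trip meets $O(\varepsilon L_\nu/p)$ frames, each with $O(p)$ steps outside regular transitions. By (5), the regular transitions contain $O(L_\nu/U+1)$ waits. The total number of waits is thus $O(\varepsilon L_\nu)$.

We record one more property for later use. The placement of a copy must change within any $4d+4$ base steps. Hence **no vehicle stays on one node for more than $O(p)$ consecutive instants**.

### C. Short routes and running time

Insert the short routes one at a time. Each runs without waiting and departs at one of the $B$ integers in $[t_\nu,t_\nu+B)$.

By (8), the trips already constructed occupy a node $v$ only within $O(p)$ steps of the times $\theta_i(k)/\kappa$ at which routes visit $v$. Each such time is within $6B$ of a planned passage at $v$. A short trip occupies $v$ once, within $2B$ of its planned passage. At every stage, therefore, the load condition shows that $v$ is occupied at $O(p\rho B)$ out of any $B$ consecutive instants.

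A short route has at most $\ell F$ nodes, so the fraction of its departure times that are blocked is

$$
O(\ell Fp\rho)=O(1/\ell)<1. \tag{9}
$$

Every short route can thus be inserted.

For the running time, each $Y_j(v,t)$ can be computed by enumerating two variables per level for each visit. This takes polynomial time, since $\prod_jW_j^2\le B^6$. A bad witness can be found from any oversized cluster, and we stop resampling as soon as the conclusions of Lemma 3 hold. Lemma 1 bounds the expected number of resamplings. This proves Theorem 1. ∎

## V. Results

We first apply Theorem 1 to static routes. Reference [1] draws departure times at random, and most such times can be kept exactly.

**Theorem 2.** *Let $\rho\le\rho_0$ and $T\ge\rho^{-3}$. Every system of routes with congestion at most $\rho T$ has a $T$-periodic timetable in which each vehicle travels for at most $(1+2\varepsilon_*)L_\nu$ steps.*

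*Suppose in addition that departure times are requested independently and uniformly modulo $T$, independently of the routes. Then the algorithm can serve all vehicles with this guarantee so that each one leaves exactly at its requested time with probability $1-O(1/\ell)$.*

*Proof.* With $B=T$, the load condition holds whatever the intended departure times are. The first claim is therefore Theorem 1 with $\varepsilon=\varepsilon_*$.

For the second claim, a short route takes its requested time unless that time is blocked. By (9), this has probability $O(1/\ell)$.

For the other routes, identify the base instants $b_m+u$, $0\le u<b_{m+1}-b_m$, with the real instants $b_m+mp+u$. A requested time is one of these with probability $\kappa\ge1-1/\ell$. If it is, let $t'_\nu$ be the corresponding base instant. Otherwise draw $t'_\nu$ uniformly. The $t'_\nu$ are independent and uniform modulo $T'$.

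Draw the initial values of all variables in advance, and define the plan by

$$
\kappa t_\nu=t'_\nu-\sum_jf_{\nu,j}(0)\pmod{T'}.
$$

This plan is independent of the initial values, so they can serve as the starting samples in Lemmas 2 and 3.

By Lemma 1(1), summed over the levels, some $f_{\nu,j}(0)$ is resampled with probability $O(\ell^{-2})$. By Lemma 1(2) and (7), the probability that $\nu$ ends up with a $2p$-close visit at a position $k\le2F$ is $O(Fp\rho)=O(\ell^{-2})$.

Suppose neither happens. Then $\theta_\nu(0)=t'_\nu$ modulo $T'$, and each copy of $\nu$ is alone in its cluster until its base position exceeds $d$. Up to that point it follows its base positions exactly. It is therefore at its origin at the real instant corresponding to $t'_\nu$, and we start its trip then. ∎

Conversely, erasing loops from a $T$-periodic timetable gives routes of congestion at most $T$. So if departure times are free, the least feasible period and the least static congestion satisfy

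$$
C_{\min}\le T_{\min}\le\lceil\rho_0^{-3}\rceil\,C_{\min}. \tag{10}
$$

Similarly, let $S(C)$ be the least total length of routes with congestion at most $C$. Let $E(T)$ be the least cost of a $T$-periodic timetable with free departure times. For $\rho\le\rho_0$ and $T\ge\rho^{-3}$, Theorem 1 gives

$$
S(T)\le E(T)\le\Big(1+O\big((1+w_s)\rho^{1/3}\ell^8\big)\Big)\,S(\rho T). \tag{11}
$$

Up to a constant factor, the period thus acts as a static node capacity on every network. This is a rigorous counterpart of the dependence on $M/T$ observed in [1].

For bounded $g$, Theorem 2 bounds the relative delay by $\tilde O(\rho)$. The following result, proved in Appendix A, shows that only the logarithmic factors can be improved.

**Theorem 3.** *There is an absolute $c>0$ with the following property. Let $C$ be a positive even integer, $T\ge2C$ and $\rho=C/T$. There are networks with shortest routes of arbitrarily large common length, congestion at most $C$ and $g=1$, for which every $T$-periodic timetable has total travel time at least $(1+c\rho/\ell)\sum_\nu L_\nu$. This holds even when paths and departure times are chosen freely.*

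Finally, for simultaneous departures we obtain a guarantee at every density. The proof is in Appendix B.

**Theorem 4.** *Suppose that all vehicles appear at time $0$ on distinct nodes of a connected network, with no periodicity and no time limit. For $w_s>0$, a timetable whose cost is within a factor $O(\max\{w_s,1/w_s\})$ of the minimum can be found in expected polynomial time.*

## VI. Summary

We showed that, in the model of [1] with adjustable departure times, static routing determines the least feasible period up to an absolute constant on every undirected network. At small load $\rho$ and with $T\ge\rho^{-3}$, coordination adds a fraction $\tilde O(\rho^{1/3})$ to each trip. For routes with bounded overlap, the worst-case fraction is $\rho$ up to logarithmic factors.

The threshold $\rho_0$ supplied by the proof is far too small for practical use, and we do not analyze the message-passing algorithm of [1]. For unrestricted overlaps, the gap between $\rho$ and $\rho^{1/3}$ remains open. Our repairs use links in both directions, and we do not know whether (10) holds when vehicles may only wait or advance along a simple path.

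## Appendix A: The lower bound on delay

We prove Theorem 3. Put $\alpha=\rho/8$ and $q=\lceil5\alpha^{-1}\ln(e/\alpha)\rceil$. Fix any $m\ge1$, and let $L=mq-1$. Take independent uniform perfect matchings $H_0,\dots,H_L$ on $n$ labels, where $n$ is large and both $n$ and $\alpha n$ are even. Divide the matchings into $m$ consecutive groups of $q$.

A fixed set of $\alpha n$ labels contains no pair of a given matching with probability at most

$$
(1-\alpha/2)^{\alpha n/2}\le e^{-\alpha^2n/4},
$$

as one sees by exposing the partners of half its members. There are at most $(e/\alpha)^{\alpha n}$ such sets. By the choice of $q$, with probability tending to one, every such set contains a matched pair from each group.

The multigraph $H=\bigcup_kH_k$ has a bounded expected number of cycles shorter than $3L$, counting double edges. Delete the labels on these cycles. For large $n$, there is an outcome in which the preceding property holds and at least $n/2$ labels remain.

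The nodes in layer $k$ of the network are the pairs of $H_k$. Each remaining label has a route through the $L+1$ pairs that contain it, and we put $C/2$ vehicles on this route. The network is the union of the routes, with its components joined by bridges if necessary. The congestion is at most $C$, and $g=1$.

A cycle in the network must switch between routes at distinct nodes. It therefore gives a closed trail in $H$ that is no longer than the cycle. Hence the network has girth at least $3L$, and the routes are shortest paths.

Consider a trip with fewer than $2L$ steps. Its union with its route is a tree, so it reaches all the nodes of the route in order. Call it *undelayed* in a group if it reaches the $q$ nodes of that group for the first time at consecutive instants. Count a trip with at least $2L$ steps as delayed in all $m$ groups. In either case, the excess of the travel time over $L$ is at least the number of groups in which the trip is delayed.

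Vehicles that are undelayed in a group and enter it at the same time modulo $T$ have distinct labels, no two of which are matched in that group. There are fewer than $\alpha n$ of them. So at most $T\alpha n=Cn/8$ vehicles are undelayed in the group, out of at least $Cn/4$. The mean excess is therefore at least $m/2\ge L/(2q)$. Since $q=O(\ell/\rho)$, the theorem follows. ∎

## Appendix B: Simultaneous departures

**Lemma 6.** *Let vehicles stand on distinct nodes. Suppose that some of them have routes from their current nodes with congestion at most $C$ and length at most $D$. These vehicles can be delivered in $O(C+D)$ steps, after which every other vehicle is either delivered or back on its node.*

*Proof.* We use Theorem 1 with $\rho=\rho_0$, $\varepsilon=1$ and $B=T$, which is case (a). By Sec. IV B, its vehicles stay on a node for at most $a$ consecutive instants, where $a$ is an absolute constant. Put $k=a+4$.

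Choose a maximal family of disjoint connected sets of $k$ nodes, called *yards*. The components of the remainder, called *gaps*, have fewer than $k$ nodes, and no two gaps are adjacent. Yards and gaps are both called *cells*. Contracting the cells and erasing loops gives routes of congestion at most $kC$ and length at most $D$.

Split the chosen vehicles into $k$ classes, each with at most one origin per cell, and treat the classes in turn. For one class, apply Theorem 1 to the contracted network and keep one copy of each vehicle. This gives a virtual timetable of duration $O(C+D)$ with at most one traveling vehicle per cell.

We simulate it with the exchanges of Lemma 5. Each vehicle of the class is physically kept in the last yard it has virtually visited, or at its origin if there is no such yard.

* When it virtually enters a different yard, exchange it with a node of that yard that holds no undelivered vehicle of the class. The exchange runs through at most three cells.
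* When its virtual trip ends, exchange it with its destination node, remove it, and repeat the exchange.

The node required in the first operation exists. During the virtual step from $t$ to $t+1$, each traveling vehicle kept in or entering a yard is virtually there at some instant in $[t-a,t+1]$. There are at most $a+2$ such vehicles, and at most one more is waiting there to depart.

Each operation takes $O(k)$ swaps, and each cell takes part in $O(k)$ operations per virtual step. A greedy coloring divides the operations into $O(k)$ batches on disjoint cells, with entries performed before deliveries. One virtual step therefore takes $O(1)$ real steps.

A vehicle that happens to touch its destination early leaves the network, and we continue to track the vacancy in its place. When the class is finished, perform all its swaps in reverse order. This restores every remaining vehicle. Idle steps between swaps prevent immediate reversals. ∎

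*Proof of Theorem 4.* The cost lies between $\min\{1,w_s\}$ and $\max\{1,w_s\}$ times the sum of the arrival times, so we may take $w_s=1$. Discard vehicles with $O_\nu=D_\nu$. We use a linear program in the manner of [7].

For each vehicle $\nu$, level $j\ge0$ and route $P$ of length at most $2^j$, introduce $x_{\nu jP}\ge0$. Minimize $\sum2^jx_{\nu jP}$ subject to

$$
\sum_{j,P}x_{\nu jP}=1\quad\text{for all }\nu,\qquad
\sum_{\nu}\sum_{P\ni v}x_{\nu jP}\le2^j+1\quad\text{for all }j,v.
$$

Given an optimal timetable, assign each loop-erased trip to the least $j$ for which it arrives by time $2^j$. This is feasible, so the value of the program is at most twice the optimum. By Lemma 6 the optimum is $O(N^2)$, so $O(\log N)$ levels suffice. The program can then be solved in polynomial time as a flow problem in layered networks.

Let $j(\nu)$ be the least level such that at least half the mass of $\nu$ lies on levels up to $j(\nu)$. At least half its mass also lies on levels from $j(\nu)$ upward, so

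$$
2^{j(\nu)}\le2\sum_{j,P}2^jx_{\nu jP}.
$$

For the vehicles with $j(\nu)=j$, normalize their mass on the levels up to $j$. This gives a fractional routing of length at most $2^j$ and node load at most $2^{j+3}$. By the rounding theorem of Karp et al. [14], a fractional routing on paths with at most $D+1$ nodes can be rounded in polynomial time to one path per vehicle, raising each node load by at most $D+1$. We obtain routes with $C+D=O(2^j)$.

Apply Lemma 6 to these groups in the order $j=0,1,2,\dots$. Vehicle $\nu$ arrives by time $O(2^{j(\nu)})$. The sum of the arrival times is thus within a constant factor of the optimum. ∎
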